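# An Attouch-Type Theorem and the Sharp Modulus of Stability for Naturally Quasiconvex Maps at Regular Points

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Painlevé–Kuratowski convergent sequences of single-valued naturally quasiconvex maps near regular points of the limit. These are the interior points at which two scalarizations have both a common descent direction and a direction of conflict. They include all interior points where the derivative has rank at least two. Without assuming continuity, we prove that near such a point the maps eventually share the modulus of continuity $t\exp(C\sqrt{\log(1/t)})$, which is optimal up to the value of $C$. Their derivatives converge there in $L^p$ for every finite $p$, with optimal exponents in the rates. For continuous problems on compact sets whose weak minimizers are regular, we deduce a rate of lower convergence at Henig minimal points. Convergence of derivatives can fail in rank one and for set-valued maps.

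**Keywords** Vector optimization · Stability · Painlevé–Kuratowski convergence · Natural quasiconvexity · Attouch's theorem · Modulus of continuity

**Mathematics Subject Classification** 49K40 · 90C29 · 90C31 · 26B25

## 1 Introduction

The stability theory of vector optimization asks what survives when the data are replaced by approximations converging in the Painlevé–Kuratowski (P.K.) sense. After the work of Attouch and Riahi [1], Lucchetti and Miglierina [2] treated convex problems, and Lalitha and Chatterjee [3] treated properly quasiconvex ones. Li, Wang and Lin [4] reached the naturally quasiconvex maps of Tanaka [5] and Kuroiwa [6], a class containing both. Their convergence theorems are qualitative and assume semicontinuity of the objectives.

Convexity gives much more. A convex function is locally Lipschitz in the interior of its domain, epigraphical convergence is locally uniform there, and by Attouch's theorem the derivatives converge [7, 8]. The gradients converge in $L^1$ at the rate of the square root of the uniform distance [9]. Poliquin [10] extended Attouch's theorem to nonconvex functions with a uniform one-sided second-order bound.

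Natural quasiconvexity seems to lose all of this, because $x\mapsto\theta(x_1)b$ is naturally quasiconvex for every monotone function $\theta$ and every vector $b$. The derivative of this map has rank at most one. We show that the convex theory returns, with an exactly identifiable loss, once two criteria are independent. Put
$$\omega_C(t):=t\exp\Big(C\sqrt{\log(e+1/t)}\Big),\qquad \omega_C(0):=0 .$$
Let single-valued naturally quasiconvex maps $F_n$ converge to $F$ in the P.K. sense. Near every regular point of $F$ (Definition 2.4), and for large $n$, we prove the following.

* The maps have the common modulus of continuity $\omega_C$, and their uniform distance $\delta_n$ from $F$ tends to zero. The modulus is optimal up to the value of $C$.
* The integral of $|DF_n-DF|^p$ is at most $C\delta_n^{p/2}$ for $1\le p<2$, and at most $\omega_C(\delta_n)$ for $2\le p<\infty$. The powers of $\delta_n$ cannot be improved even for convex maps.

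The closest earlier result known to us is the theorem of Debreu and Koopmans [11]; see also [12]. It says that quasiconvexity of a separable sum of nonconstant functions forces the summands to be continuous, and all but at most one of them to be convex. Ararat, Bilir and Mastrogiacomo [13] extended it to show that naturally quasiconvex risk measures are convex under locality and continuity conditions. We assume no separability, and our maps need not be Lipschitz.

Section 2 reduces the problem to pairs of scalar functions. Section 3 proves the sharp modulus and applies it to minimal point sets. Section 4 treats derivatives, and Sect. 5 concludes.

## 2 Preliminaries

Let $k\ge2$, and let $P\subseteq\mathbb R^l$ be a pointed, closed, convex cone with nonempty interior. Its dual cone $P^*$ has nonempty interior. Vectors and matrices carry the Euclidean norm, and $d_H$ is the Hausdorff distance. Positive constants $c,C$ may change from line to line.

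**Definition 2.1** (see [5, 6]) A set-valued map $F$ on a convex set $A\subseteq\mathbb R^k$ is *naturally quasiconvex* ($P$-NQF) iff $[y_1,y_2]$ meets $F(x)+P$ whenever $x_i\in A$, $y_i\in F(x_i)$ and $x\in[x_1,x_2]$.

Maps are single-valued unless stated otherwise. By separation, such a map is $P$-NQF iff $\lambda\cdot F$ is quasiconvex for every $\lambda\in P^*$. In that case $F(\operatorname{conv}S)\subseteq\operatorname{conv}F(S)-P$ for $S\subseteq A$. A quasiconvex function $q$ is differentiable almost everywhere [14], and within its domain it satisfies
$$q(x-t\xi)<q(x)\ \text{for some }t>0\quad\Longrightarrow\quad q(x+s\xi)\ge q(x)\ \text{for all }s>0. \tag{1}$$

**Definition 2.2** We write $(A_n,F_n)\xrightarrow{\rm P.K.}(A,F)$ iff the sets $\operatorname{epi}F_n=\{(x,y):x\in A_n,\ y\in F_n(x)+P\}$ converge to $\operatorname{epi}F$ in the P.K. sense. That is, each point of $\operatorname{epi}F$ is a limit of points of $\operatorname{epi}F_n$, and each cluster point of such points lies in $\operatorname{epi}F$.

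Our standing hypothesis is:

**(H)** $F_n$ and $F$ are single-valued $P$-NQF maps on convex sets $A_n$ and $A$, and $(A_n,F_n)\xrightarrow{\rm P.K.}(A,F)$.

P.K. limits are closed, so (H) then also holds for the constant sequence $(A,F)$.

**Definition 2.3** A point $y\in D\subseteq\mathbb R^l$ is *minimal* iff $(D-y)\cap(-P)=\{0\}$, and *weakly minimal* iff $(D-y)\cap(-\operatorname{int}P)=\emptyset$. It is *Henig minimal* iff $(D-y)\cap(-P')=\{0\}$ for some convex cone $P'$ with $P\setminus\{0\}\subseteq\operatorname{int}P'$. The set of minimal points is $\operatorname{Min}_PD$.

For a scalar function $q$, let $\mathcal D_q(x)$ be the set of *descent directions*: those $\xi$ for which $x+t\xi\in\operatorname{int}\{q<q(x)\}$ for all small $t>0$.

**Definition 2.4** A point $x\in\operatorname{int}A$ is *regular* for $F$ iff there are $\lambda,\lambda'\in P^*$ such that $f=\lambda\cdot F$ and $g=\lambda'\cdot F$ satisfy
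$$\mathcal D_f(x)\cap\mathcal D_g(x)\ne\emptyset\qquad\text{and}\qquad\mathcal D_f(x)\cap(-\mathcal D_g(x))\neq\emptyset .$$

*Remark 2.1* If $F$ is differentiable at $x\in\operatorname{int}A$ and $\operatorname{rank}DF(x)\ge2$, then $x$ is regular: choose weights for which $\nabla f(x)$ and $\nabla g(x)$ are independent. Kinks are also allowed. For $P=\mathbb R^2_+$ and $\mathbf 1=(1,1)$, the origin is regular for $F(x)=x+|x|\mathbf 1/4$.

**Lemma 2.1** *Assume* (H). *Let $x$ be interior to a simplex with vertices $z_0,\dots,z_k\in A$, and let $x_n\to x$. Then $x_n\in A_n$ for large $n$, the sequence $F_n(x_n)$ is bounded, and its cluster points lie in*
$$(F(x)+P)\cap(\operatorname{conv}\{F(z_0),\dots,F(z_k)\}-P).$$
*The same holds along subsequences.*

*Proof* Choose $(z_i^n,y_i^n)\in\operatorname{epi}F_n$ converging to $(z_i,F(z_i))$. For large $n$ we have $x_n\in\operatorname{conv}\{z_i^n\}\subseteq A_n$. Hence $F_n(x_n)=b_n-p_n$ with $b_n\in\operatorname{conv}\{y^n_i\}$ and $p_n\in P$.

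Suppose that $|p_n|\to\infty$, $b_n\to b$ and $p_n/|p_n|\to p$ along a subsequence. For each $t>0$, eventually $(x_n,b_n-tp_n/|p_n|)\in\operatorname{epi}F_n$, so $b-tp\in F(x)+P$. Letting $t\to\infty$ gives $-p\in P$, which contradicts pointedness. Thus $p_n$ is bounded, and both inclusions follow by passing to the limit. □

**Definition 2.5** Let $V\subseteq\mathbb R^k$ be an open ball and $0<\kappa<1$. The class $\mathcal T_\kappa(V)$ consists of the maps $\Phi=(f,g):V\to\mathbb R^2$ with $|\Phi|\le1$ such that:

(i) every nonnegative combination of $f$ and $g$ is quasiconvex;

(ii) for $0\le\tau\le\kappa$ and $|h|\le\kappa$, the function $f+\tau g$ is nondecreasing in the directions $e_1+h$ and $e_2+h$, and $g+\tau f$ is nondecreasing in the directions $-e_1+h$ and $e_2+h$.

**Proposition 2.1** *Assume* (H), *and let $x_0$ be regular for $F$. After a linear change of the variable $x$, there are a ball $V$ centered at $x_0$, numbers $\kappa$ and $n_0$, a basis $\lambda_1,\dots,\lambda_l\in P^*$ of $\mathbb R^l$, and $\lambda'\in P^*$ such that*
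$$(\lambda_i\cdot G,\ \lambda'\cdot G)\in\mathcal T_\kappa(V)\qquad\text{for all } i \text{ and all } G\in\{F\}\cup\{F_n:n\ge n_0\}.$$

*Proof* Suppose that $-\xi\in\mathcal D_{\lambda\cdot F}(x_0)$. Fix $t>0$ so that $x_0-t\xi$ is interior to a simplex whose vertices satisfy $\lambda\cdot F(z_i)<\lambda\cdot F(x_0)$. We claim that
$$\mu\cdot F_n(x-t(\xi+h))<\mu\cdot F_n(x)$$
for all large $n$ and all $(x,h,\mu)$ near $(x_0,0,\lambda)$ with $\mu\in P^*$. Indeed, let $n\to\infty$ and $(x,h,\mu)\to(x_0,0,\lambda)$ along any sequence. By Lemma 2.1, both sides are eventually defined, the upper limit of the left side is at most $\max_i\lambda\cdot F(z_i)$, and the lower limit of the right side is at least $\lambda\cdot F(x_0)$. This proves the claim. By (1), $\mu\cdot F_n$ is nondecreasing in the direction $\xi+h$ near $x_0$. Lemma 2.1 also bounds the $F_n$ uniformly near $x_0$ for large $n$. The same statements hold for $F$.

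With $f,g$ as in Definition 2.4, choose $-\xi_1\in\mathcal D_f\cap(-\mathcal D_g)$ and $-\xi_2\in\mathcal D_f\cap\mathcal D_g$. A quasiconvex function has no opposite descent directions, so $\xi_1,\xi_2$ are independent. Make them $e_1,e_2$. Choose a basis $\lambda_i\in P^*$ close to $\lambda$, and apply the first paragraph to the weights $\lambda_i+\tau\lambda'$ and $\lambda'+\tau\lambda_i$. This gives (ii) for small $\kappa$ and $V$. Multiplying all weights by one small factor gives the bound $1$. □

For a $2\times k$ matrix $X$, put $J(X):=X_{11}X_{22}-X_{12}X_{21}$. We use two facts from planar quasiconformal theory [15, Chaps. 4 and 5].

* For compactly supported $w\in W^{1,p}(\mathbb C)$, $1<p<\infty$, one has $\|w_z\|_p\le s_p\|w_{\bar z}\|_p$, where $s_p\to1$ as $p\to2$.
* A nonconstant map $w\in W^{1,2}_{\rm loc}$ on a planar domain with $|Dw|^2\le MJ(Dw)$ a.e., that is, a *quasiregular* map, is differentiable with $J(Dw)>0$ almost everywhere.

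**Lemma 2.2** *For $M\ge2$ there is $\gamma\in(0,1)$ with the following property. Let $|p-2|\le\gamma$, $w\in W^{1,p}_{\rm loc}(V;\mathbb R^2)$ and $E\ge0$, and suppose that $|Dw|^2\le MJ(Dw)+E^2$ a.e. Then*
$$\|\eta Dw\|_p\le C_M\big(\|\eta E\|_p+\|\,|w|\,|\nabla\eta|\,\|_p\big)\qquad\text{for all }\eta\in C_c^\infty(V).$$

*Proof* Put $z=x_1+ix_2$. The hypothesis gives $|w_{\bar z}|\le\nu|w_z|+E$, where $\nu^2=(M-2)/(M+2)<1$. Choose $\gamma$ so that $\nu s_p\le(1+\nu)/2$. Apply the first fact to $\eta w$ on almost every plane parallel to $e_1,e_2$, absorb the term containing $w_z$, and integrate over the planes. This bounds $\eta\partial_1w$ and $\eta\partial_2w$. The hypothesis then bounds the remaining derivatives. □

## 3 Stability of the Values and of the Minimal Point Sets

In statements about $\mathcal T_\kappa(V)$, the set $K\subset V$ is compact, and constants depend only on $\kappa$, $V$, $K$ and any exponent $p$ involved. We write
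$$u:=f-g,\qquad v:=f+g .$$
The function $u$ is nondecreasing in the directions $e_1+h$, $|h|\le\kappa$. Fix $r_0\in(0,1)$ with $8r_0<\operatorname{dist}(K,\partial V)$.

The first two lemmas use only condition (ii). They follow Kovalev's principle that uniform monotonicity implies quasiconformality [16].

**Lemma 3.1** *Let $\Phi\in\mathcal T_\kappa(V)$, and let the closed ball of center $b$ and radius $r$ lie in $V$. For either sign,*
$$|\Phi(b+h)-\Phi(b)|\le2\kappa^{-1}|u(b\pm re_1)-u(b)|\qquad\text{if }|h|\le\kappa^2r. \tag{2}$$
*Moreover, $\Phi$ is continuous. There is $\theta=\theta(\kappa)<1$ such that, for $x\in K$, the function $U(t)=u(x+te_1)-u(x)$ satisfies*
$$c\,U(2t)\le U(t)\le\theta\, U(2t),\qquad0<t\le r_0. \tag{3}$$

*Proof* Put $a=b-re_1$ and $b^\pm=b\pm\kappa re_2$. The numbers $f(b)-f(a)$ and $g(a)-g(b)$ are nonnegative, with sum $m=u(b)-u(a)$. By (ii),
$$(g+\kappa f)(b^+)\le(g+\kappa f)(a),\qquad(f+\kappa g)(b^-)\ge(f+\kappa g)(a).$$
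Since $g(b^+)\ge g(b)$ and $f(b^-)\le f(b)$, we get $f(b^+)-f(b)\le m/\kappa$ and $g(b)-g(b^-)\le m/\kappa$. For $|h|\le\kappa^2r$, condition (ii) also gives
$$f(a)\le f(b+h)\le f(b^+),\qquad g(b^-)\le g(b+h)\le g(a).$$
This proves (2) with the minus sign. Exchanging $f$ and $g$ and reflecting $x_1$ gives the plus sign.

By (2), extending an interval of length at least $r$ by $\kappa^2r$ at either end multiplies the increment of $U$ over it by at most a constant. After $\lceil\kappa^{-2}\rceil$ such steps, we find that the increments over $[0,t]$ and $[t,2t]$ are comparable. This is (3). Hence $U(t)\to0$ as $t\downarrow0$, and (2) gives continuity. □

Define the closed convex cone
$$\mathcal C:=\{X\in\mathbb R^{2\times k}:\ X_{11},\ X_{12},\ -X_{21},\ X_{22}\ \ge\ \kappa^3|X|/2\}.$$
On $\mathcal C$ we have $J(X)\ge c|X|^2$.

**Lemma 3.2** *Let $\Phi\in\mathcal T_\kappa(V)$. Then $D\Phi\in\mathcal C$ wherever $\Phi$ is differentiable. For some $\gamma=\gamma(\kappa)>0$, we have $\Phi\in W^{1,2+\gamma}_{\rm loc}$ and $\|D\Phi\|_{L^{2+\gamma}(K)}\le C$. The restriction of $\Phi$ to every plane parallel to $e_1,e_2$ is constant or quasiregular.*

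*Proof* Condition (ii) with $\tau=0$ gives $\partial_1f,\partial_2f\ge\kappa|\nabla f|$ and $-\partial_1g,\partial_2g\ge\kappa|\nabla g|$. With $\tau=\kappa$ it gives $\partial_1f\ge-\kappa\partial_1g$ and $-\partial_1g\ge\kappa\partial_1f$. Thus $D\Phi\in\mathcal C$.

Mollification preserves (ii). Apply Lemma 2.2 with $E=0$ to the mollified maps, both in $\mathbb R^k$ and on each plane. These maps converge locally uniformly to $\Phi$, and the cone condition passes to weak limits of derivatives. □

We now use (i). It forces the image of a line with direction near $e_1$ to be a convex curve. We compare the tangents of these curves for lines through a given point and for lines that narrowly miss it.

**Proposition 3.1** *If $\Phi\in\mathcal T_\kappa(V)$, $x,x'\in K$ and $|x-x'|\le t$, then $|\Phi(x)-\Phi(x')|\le\omega_C(t)$.*

*Proof* By (2) and the boundedness of $\Phi$, it suffices to prove that $U(t)\le\omega_C(t)$ for small $t$. Translate so that $x=0$ and $\Phi(0)=0$. Restrict $\Phi$ to the plane spanned by $e_1,e_2$, with coordinates $z=(t,y)$. We may assume that this restriction is nonconstant.

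Call $z$ *good* if the restriction is differentiable at $z$ with positive Jacobian. Almost every point is good. By Fubini's theorem, we can choose $t_0\in(r_0/2,r_0)$ so that almost every point on each line $t=t_j:=2^{-j}t_0$ is good. Put $U_j=U(t_j)$.

In the sector $\Sigma=\{0<t\le t_0,\ |y|\le\kappa t/2\}$, condition (ii) gives $f\ge0\ge g$ and $U(t/2)\le u(t,y)\le U(2t)$. Hence, by (3),
$$|v|\le u,\qquad cU_j\le u(t_j,y)\le CU_j\qquad\text{in }\Sigma. \tag{4}$$

*Step 1: slopes and intercepts.* For good $z$ and $|s|\le\kappa/2$, put
$$\sigma(z,s):=\frac{v_t+sv_y}{u_t+su_y}(z),\qquad I(z,s):=v(z)-\sigma(z,s)u(z).$$
The numbers $f_t+sf_y$ and $-(g_t+sg_y)$ are positive and comparable to the norm of the planar derivative. Moreover, $\partial_s\sigma=2(f_tg_y-f_yg_t)/(u_t+su_y)^2$. Therefore
$$|\sigma|<1,\qquad c\le\partial_s\sigma\le C,\qquad|\partial_s^2\sigma|\le C. \tag{5}$$

Let $z,z^+\in\Sigma$ be good, with $z^+-z$ a positive multiple of $(1,s)$. Mark values at $z^+$ by a plus sign. Then $u^+>u\ge0$. For $|\rho|<1$, the function $v-\rho u=(1-\rho)f+(1+\rho)g$ is quasiconvex. If $\rho<\sigma$, its derivative along the line is positive at $z$. If $\rho>\sigma^+$, that derivative is negative at $z^+$. Applying (1) in both cases and passing to the limit in $\rho$, we obtain
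$$\sigma\,(u^+-u)\le v^+-v\le\sigma^+(u^+-u).$$
Consequently,
$$\sigma\le\sigma^+,\qquad0\le I-I^+\le(\sigma^+-\sigma)\,u^+. \tag{6}$$

*Step 2: the total turning along rays is bounded.* Let $\sigma_j(s)$ and $I_j(s)$ be the values of $\sigma$ and $I$ at $((t_j,st_j),s)$. Put
$$\beta_j:=\int_{|s|<\kappa/4}(\sigma_j-\sigma_{j+1})\,ds,\qquad b_j:=\sum_{i\ge j}\theta^{i-j}\beta_i .$$
By (5) and (6), we have $\beta_j\ge0$, $\sum\beta_j\le1$ and $\sum b_j\le C$. By (4), $|I_j|\le CU_j\to0$. Summing (6) along rays and using (3) therefore gives
$$\int_{|s|<\kappa/4}|I_j|\,ds\le C\sum_{i\ge j}U_i\beta_i\le CU_jb_j. \tag{7}$$

*Step 3: averaging over a pencil of lines.* Fix a nonnegative $\eta\in C_c^\infty(-\kappa/4,\kappa/4)$ with integral $1$. For $|h|\le\kappa t_j/4$, average $I$ over the lines through $(0,h)$:
$$\Psi_j(h):=\int I\big((t_j,h+st_j),s\big)\,\eta(s)\,ds=\int I\Big((t_j,mt_j),m-\frac h{t_j}\Big)\,\eta\Big(m-\frac h{t_j}\Big)dm .$$
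In the second integral, $h$ enters $I$ only through its slope argument, in which $I$ is smooth. Thus (4) and (5) show that $\Psi_j$ is $C^2$, with $|\Psi_j''|\le CU_j/t_j^2$. Also $\Psi_j'(0)=S_j-R_j$, where
$$S_j=\frac1{t_j}\int u(t_j,mt_j)\,\partial_s\sigma\big((t_j,mt_j),m\big)\,\eta(m)\,dm,\qquad R_j=\frac1{t_j}\int I_j\,\eta'\,dm .$$
By (4), (5) and (7),
$$cU_j/t_j\le S_j\le CU_j/t_j,\qquad|R_j|\le Cb_jU_j/t_j. \tag{8}$$

*Step 4: the square root.* By (6), the function $\Delta_j=\Psi_{j+1}-\Psi_j$ is nonnegative for $|h|\le\kappa t_j/8$, and $\Delta_j(0)\le CU_j\beta_j$. As in Glaeser's inequality [17], Taylor's formula at $\pm h$ gives
$$|\Delta_j'(0)|\le\frac{CU_j\beta_j}{h}+\frac{CU_jh}{t_j^2},\qquad0<h\le\kappa t_j/8 .$$
Take $h=\kappa t_j\sqrt{\beta_j}/8$, or let $h\downarrow0$ if $\beta_j=0$. Then $|\Delta_j'(0)|\le C\sqrt{\beta_j}\,U_j/t_j$. Together with (8), this yields
$$S_{j+1}\le S_j\big(1+C(\sqrt{\beta_j}+b_j+b_{j+1})\big).$$
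By the Cauchy–Schwarz inequality, $\sum_{j<N}\sqrt{\beta_j}\le\sqrt N$. Since $S_0\le C$, we obtain $U_N\le Ct_N\exp(C\sqrt N)$. The monotonicity of $U$ completes the proof. □

**Theorem 3.1** *Assume* (H), *and let $x_0$ be regular for $F$. There are a closed ball $B'$ centered at $x_0$ and constants $C,n_0$ such that*
$$|G(x)-G(x')|\le\omega_C(t)\qquad(x,x'\in B',\ |x-x'|\le t)$$
*for $G=F$ and for all $G=F_n$ with $n\ge n_0$. Moreover, $\delta_n:=\sup_{B'}|F_n-F|\to0$.*

*Proof* Propositions 2.1 and 3.1 give the modulus on a neighborhood of $x_0$. Choose $B'$ in its interior, and let $x_n\to x$ in $B'$. Apply Lemma 2.1 with arbitrarily small simplices. Since $F$ is continuous at $x$, every cluster point of the bounded sequence $F_n(x_n)$ lies in $(F(x)+P)\cap(F(x)-P)=\{F(x)\}$. This also holds along subsequences, so the convergence is uniform on $B'$. □

The modulus gives a quantitative counterpart of the lower convergence in [4, Theorem 3.1]. Here the approximating maps may be set-valued.

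**Theorem 3.2** *Let $F$ be continuous and $P$-NQF on an open convex set $\Omega$, and let $A,A_n\subset\Omega$ be nonempty and compact. Suppose that every $x\in A$ with $F(x)$ weakly minimal in $F(A)$ is regular for $F$ on $\Omega$. Let $F_n$ be set-valued maps with nonempty values such that $F_n(A_n)$ is compact and*
$$d_H(A_n,A)\le\varepsilon_n,\qquad|y-F(x)|\le\varepsilon_n\ \ (x\in A_n,\ y\in F_n(x)),\qquad\varepsilon_n\to0 .$$
*Then there is $C$ such that, for large $n$:*

(a) $d_H(F_n(A_n)+P,\ F(A)+P)\le\omega_C(\varepsilon_n)$;

(b) $\operatorname{dist}(y,\operatorname{Min}_PF_n(A_n))\le C_y\,\omega_C(\varepsilon_n)$ *for every Henig minimal point $y$ of $F(A)$, with $C_y$ independent of $n$.*

*Proof* Let $W$ be the compact set of those $x\in A$ for which $F(x)$ is weakly minimal. Let $W_n$ be the corresponding set for $F$ on $A_n$. By continuity, cluster points of sequences $x_n\in W_n$ lie in $W$. Apply Theorem 3.1 to constant sequences on closed balls around points of $W$. By compactness, $F$ has modulus $\omega_C$ on a neighborhood of $W$. For large $n$, this neighborhood contains all points within $\varepsilon_n$ of $W\cup W_n$.

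Every point of a compact set is dominated by a minimal point. Hence $F(A)+P=F(W)+P$ and $F(A_n)+P=F(W_n)+P$, and these two sets are within $\omega_C(\varepsilon_n)$ of each other. Replacing $F$ by $F_n$ on $A_n$ costs at most $\varepsilon_n$. This proves (a).

For (b), write $\omega=\omega_C(\varepsilon_n)$. By the same estimate, there is $y_n\in F_n(A_n)$ with $|y_n-y|\le\omega$. Choose a minimal point $y_n-p$ of $F_n(A_n)$ with $p\in P$. By (a), there are $y'\in F(A)$ and $p'\in P$ with $|y-y'-(p+p')|\le2\omega$.

Let $P'$ be the cone associated with $y$. For some $\alpha\in(0,1)$, the set $P'\setminus\{0\}$ contains the ball of radius $\alpha|q|$ around each $q\in P\setminus\{0\}$. Since $y-y'\notin P'\setminus\{0\}$, we get $|p+p'|\le2\omega/\alpha$. Pointedness gives $|p|\le C|p+p'|$, which proves (b). □

Next we show that the square root of the logarithm is really attained.

*Example 3.1* Let $k=l=2$ and $P=\mathbb R^2_+$. Write $r=|x|$ and $\tau=\log(1/r)$. On a half-line $\tau\ge\tau_0$, take a smooth function $b(\tau)$, put $a=\sqrt{b|b'|}/13$, and suppose that
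$$0<b\le\tfrac14,\qquad-\tfrac14\le b'<0,\qquad b''\ge0,\qquad|a'|\le a .$$
Let $L(\tau)>0$ solve $L'=aL$. On the corresponding disc, define the continuous map
$$F(x)=L(\tau)\,\big(x+r\,b(\tau)\mathbf 1\big),\qquad F(0)=0 .$$

We claim that $F$ is $P$-NQF. For $\lambda\ge0$ with $\lambda\cdot\mathbf 1=1$, we have $\lambda\cdot F=Lw$, where $w=\lambda\cdot x+rb$. Suppose that $x\neq0$, $|\xi|=1$ and $\partial_\xi(Lw)(x)=0$. Replacing $\xi$ by $-\xi$ if necessary, assume that $\alpha:=\xi\cdot x/r\ge0$, and put $s=\sqrt{1-\alpha^2}$. Then
$$\partial_\xi w=a\alpha w/r,\qquad\partial_rw=w/r+|b'|,\qquad|\partial_\xi w-\partial_rw|\le3s .$$
Since $a\le1/52$, it follows that $|w|/r\le6s+2|b'|$. Direct differentiation gives
$$\frac rL\,\partial_\xi^2(Lw)=(|b'|+b'')\alpha^2+(b+|b'|)s^2+\frac wr\big[(a'-a^2)\alpha^2+a(\alpha^2-s^2)\big].$$
The right side is at least
$$|b'|+bs^2-3a(6s+2|b'|)\ \ge\ \frac{|b'|}2-\frac{81a^2}{b}\ >\ 0 .$$
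Thus $Lw$ has no interior maximum on a segment that avoids the origin. By continuity it is quasiconvex, which proves the claim.

(a) Take $b=e^{-\tau/n}/4$ for $\tau\ge0$, and $\log L=\sqrt n\,(1-e^{-\tau/n})/52$. The resulting maps $F_n$ converge uniformly on the closed unit disc to $x+|x|\mathbf 1/4$, for which $0$ is regular. At $r=e^{-n}$,
$$|F_n(x)-F_n(0)|\ge\tfrac12\,r\exp\Big(\tfrac1{100}\sqrt{\log(1/r)}\Big).$$
So the modulus in Theorem 3.1 is optimal up to the value of $C$.

(b) Take $b=\tau^{-\vartheta}$ with $0<\vartheta<1/2$, and $\log L=c\,\tau^{1/2-\vartheta}$, on a small open disc $\Omega$. The origin is regular, as the directions $(\pm1,\pm1)$ show. The other points are regular because $DF/L$ is close to the identity. Let $A=[0,\rho]^2$ with $\rho$ small, $A_n=A+\varepsilon_ne_1$ and $F_n=F$. Then $0$ is Henig minimal in $F(A)$, and
$$\operatorname{dist}(0,F(A_n))\ge\varepsilon_n\exp\big(c\log^{1/2-\vartheta}(1/\varepsilon_n)\big).$$
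Thus the power $1/2$ of the logarithm cannot be lowered in Theorem 3.2. In particular, a $P$-NQF map need not be Lipschitz near a regular point.

## 4 Stability of the Derivatives

Quasiconvexity controls the directions of gradients, but not their lengths. The directions of $\nabla f$, $\nabla g$ and $\nabla(f+g)$ determine $D\Phi$ up to one scalar factor. Lemma 2.2 will recover that factor.

The next lemma is an analogue, for directions, of the convex estimate in [9]. The representation of a unit vector by indicator functions is borrowed from kinetic formulations [18].

**Lemma 4.1** *To each continuous quasiconvex $q\in W^{1,1}_{\rm loc}(V)$ one can assign a measurable field $N_q$, with $|N_q|\le1$ and $\nabla q=|\nabla q|N_q$ a.e., so that any two such functions satisfy*
$$\int_K|\nabla q|\,|N_q-N_{\tilde q}|^2\le C\sup_V|q-\tilde q| .$$

*Proof* For a unit vector $\xi$, let $\chi_\xi(x)=1$ if $q(x-t\xi)<q(x)$ for some $t>0$ with $x-t\xi\in V$, and let $\chi_\xi(x)=0$ otherwise. This is the indicator of an open set of pairs $(x,\xi)$. By (1), it is nondecreasing in the direction $\xi$. At a point of differentiability, it equals $1$ if $\nabla q\cdot\xi>0$ and $0$ if $\nabla q\cdot\xi<0$. Put
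$$N_q(x)=c_k\int_{S^{k-1}}\chi_\xi(x)\,\xi\,d\xi,\qquad\text{where }\ c_k\int_{S^{k-1}}(\xi_1)_+\,d\xi=1 .$$
Then $|N_q|\le1$, and $N_q=\nabla q/|\nabla q|$ wherever $\nabla q\ne0$. Moreover, $\operatorname{div}N_q=c_k\int\partial_\xi\chi_\xi\,d\xi$ is a nonnegative distribution, hence a measure.

Fix a nonnegative $\eta\in C_c^\infty(V)$ equal to $1$ on $K$. Then $\int\eta\,d(\operatorname{div}N_q)\le\|\nabla\eta\|_1$, and likewise for $\tilde q$. Integration by parts, justified by mollifying $q-\tilde q$, gives
$$\int\eta\,(N_q-N_{\tilde q})\cdot\nabla(q-\tilde q)\le4\|\nabla\eta\|_1\sup_V|q-\tilde q| .$$
The scalar product equals $(|\nabla q|+|\nabla\tilde q|)(1-N_q\cdot N_{\tilde q})$, which is at least $\frac12|\nabla q|\,|N_q-N_{\tilde q}|^2$. □

**Proposition 4.1** *Let $\Phi,\tilde\Phi\in\mathcal T_\kappa(V)$ and $\delta=\sup_V|\Phi-\tilde\Phi|$. Then*
$$\operatorname{meas}\{x\in K:|D\Phi(x)|>\Lambda\}\le C\exp(-c\log^2\Lambda)\qquad(\Lambda\ge1), \tag{9}$$
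$$\int_K|D\Phi-D\tilde\Phi|^p\le\begin{cases}C\delta^{p/2},&1\le p<2,\\ \omega_C(\delta),&2\le p<\infty.\end{cases} \tag{10}$$

*Proof* Fix a compact neighborhood $K'\subset V$ of $K$. Note that $\delta\le2$, and that the comparison estimates are trivial if $\delta=0$.

*Step 1: from directions to derivatives.* Let $d$ be the sum of $|N_q-N_{\tilde q}|$ over $q=f,g,f+g$. Then $d\le6$. The three gradients are comparable to $|D\Phi|$, because $D\Phi\in\mathcal C$. Lemma 4.1 therefore gives
$$\int_{K'}|D\Phi|\,d^2\le C\delta. \tag{11}$$

Let $X\in\mathcal C\setminus\{0\}$ have rows $\alpha_1N_1$ and $\alpha_2N_2$, with sum $\alpha_3N_3$, where $|N_i|=1$ and $\alpha_i>0$. Write $[a,b]=a_1b_2-a_2b_1$. Then
$$[N_1,N_3]=\frac{J(X)}{\alpha_1\alpha_3}\ge c,\qquad[N_3,N_2]=\frac{J(X)}{\alpha_2\alpha_3}\ge c .$$
So $X$ is a positive multiple of the matrix with rows $[N_3,N_2]N_1$ and $[N_1,N_3]N_2$. It follows that $X/|X|$ is a Lipschitz function of $(N_1,N_2,N_3)$.

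Put $w=\Phi-\tilde\Phi$. By the preceding paragraph, at almost every point we can write
$$Dw=aY+Z,\qquad a\in\mathbb R,\quad Y\in\mathcal C,\quad|Y|=1,\quad|Z|\le C|D\Phi|\,d .$$
Indeed, take $Y=D\tilde\Phi/|D\tilde\Phi|$ and $a=|D\Phi|-|D\tilde\Phi|$ if both derivatives are nonzero, and take $Z=0$ otherwise. Since $J(Y)\ge c$, Young's inequality gives
$$|Dw|^2\le MJ(Dw)+C|D\Phi|^2d^2$$
with $M=M(\kappa)$. Decrease $\gamma$ so that both Lemma 2.2 and Lemma 3.2 apply. Then
$$\|Dw\|_{L^p(K)}\le C\big(\delta+\|\,|D\Phi|\,d\,\|_{L^p(K')}\big),\qquad|p-2|\le\gamma. \tag{12}$$
Take $p=2$, split the integral at $|D\Phi|=\Lambda$, and use (11):
$$\int_K|Dw|^2\le C\Lambda\delta+C\int_{K'\cap\{|D\Phi|>\Lambda\}}|D\Phi|^2\qquad(\Lambda\ge1). \tag{13}$$
By Lemma 3.2, the last integral is at most $C\Lambda^{-\gamma}$. Choosing $\Lambda=(2/\delta)^{1/(1+\gamma)}$ gives
$$\int_K|Dw|^2\le C\delta^{\gamma/(1+\gamma)}. \tag{14}$$

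*Step 2: the tail estimate.* Let $V'$ be a ball with $K\subset V'\subset\overline{V'}\subset V$. For small $h$, the translate $\Phi(\cdot+h)$ belongs to $\mathcal T_\kappa(V')$. By Proposition 3.1, it differs from $\Phi$ on $V'$ by at most $C|h|^{1/2}$.

Let $\Phi_r$ be the mollification of $\Phi$ at a small scale $r$. Applying (14) to the translates and averaging, we obtain the first estimate below. The second follows from Proposition 3.1:
$$\int_K|D\Phi-D\Phi_r|^2\le Cr^c,\qquad\sup_K|D\Phi_r|\le\exp\big(C_1\sqrt{\log(1/r)}\big).$$
For large $\Lambda$, choose $r$ so that the last bound equals $\Lambda/2$. Chebyshev's inequality gives (9). In particular, for every finite $p\ge1$,
$$\int_{K'\cap\{|D\Phi|>\Lambda\}}|D\Phi|^p\le C\exp(-c\log^2\Lambda)\qquad(\Lambda\ge1), \tag{15}$$
and the same holds for $\tilde\Phi$.

*Step 3: the rates.* For $2-\gamma\le p<2$, Hölder's inequality, (11) and (15) give
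$$\int_{K'}(|D\Phi|\,d)^p\le\Big(\int_{K'}|D\Phi|\,d^2\Big)^{p/2}\Big(\int_{K'}|D\Phi|^{p/(2-p)}\Big)^{1-p/2}\le C\delta^{p/2}.$$
With (12), this proves (10) for these $p$, and hence for all $1\le p<2$.

For $p\ge2$, take $\Lambda=\exp(C_2\sqrt{\log(e+1/\delta)})$, with $C_2$ so large that the right side of (15) is at most $C\delta$. Then (13) gives $\int_K|Dw|^2\le C\Lambda\delta$. Splitting $K$ according to whether $\max(|D\Phi|,|D\tilde\Phi|)\le\Lambda$, we find
$$\int_K|Dw|^p\le(2\Lambda)^{p-2}\int_K|Dw|^2+C\delta\le C\Lambda^{p-1}\delta\le\omega_C(\delta).\qquad\square$$

Applying Proposition 4.1 to the pairs of Proposition 2.1, restricted to a sufficiently small ball, yields the Attouch-type theorem.

**Theorem 4.1** *Assume* (H), *let $x_0$ be regular for $F$, and let $B'$, $n_0$ and $\delta_n\to0$ be as in Theorem 3.1. There is an open ball $B\subset B'$ centered at $x_0$ on which $F$ and all $F_n$, $n\ge n_0$, belong to $W^{1,p}$ for every finite $p$. With constants independent of $n$, each of these maps $G$ satisfies*
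$$\operatorname{meas}\{x\in B:|DG(x)|>\Lambda\}\le C\exp(-c\log^2\Lambda)\qquad(\Lambda\ge1),$$
*and*
$$\int_B|DF_n-DF|^p\le\begin{cases}C_p\,\delta_n^{p/2},&1\le p<2,\\ \omega_{C_p}(\delta_n),&2\le p<\infty.\end{cases}$$

For convergence in measure, rank one is the only obstruction.

**Corollary 4.1** *Under* (H), *$DF_n\to DF$ locally in measure on $\{x\in\operatorname{int}A:\operatorname{rank}DF(x)\ne1\}$.*

*Proof* By Remark 2.1, countably many balls from Theorem 4.1 cover the points of rank at least two.

Suppose that $DF(x)=0$, and fix $\varepsilon>0$. For small $r$, we have $|F-F(x)|\le\varepsilon r$ on the ball $B_{2r}(x)$. By Lemma 2.1, for each unit $\lambda\in P^*$ the oscillation of $\lambda\cdot F_n$ on $B_r(x)$ is eventually at most $3\varepsilon r$. Its sublevel sets in this ball are convex, so they have perimeter at most $Cr^{k-1}$. The coarea formula, applied to a basis of weights, gives
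$$\limsup_n\int_{B_r(x)}|DF_n|\le C\varepsilon r^k .$$
By Vitali's theorem, finitely many disjoint balls of this kind, of radius less than $1$, cover any bounded part of $\{DF=0\}$ up to measure $\varepsilon$. Apply Chebyshev's inequality and let $\varepsilon\downarrow0$. □

*Remark 4.1* (i) The tail estimate is optimal up to its constants. In Example 3.1(a), $|DF_n|\ge c\exp(\sqrt n/100)$ almost everywhere on the disc of radius $e^{-n}$.

(ii) The powers of $\delta_n$ are optimal already for $P=\mathbb R^2_+$ and the convex maps $x+\psi(x_1)\mathbf 1$ near $x_0=0$. For $p<2$, take $\psi(t)=t^2$ and $\psi_n(t)=t^2+n^{-2}\sin nt$. For $p\ge2$, take $\psi(t)=|t|/4$ and $\psi_n(t)=|t-1/n|/4$. We do not know whether the factor $\omega_C(\delta_n)/\delta_n$ is needed when $p\ge2$.

(iii) Regularity cannot be omitted. For $b\ne0$, the $P$-NQF maps $n^{-1}\lfloor nx_1\rfloor b$ converge uniformly to $x_1b$. They are discontinuous, and their derivatives vanish almost everywhere.

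The framework of [4] also allows set-valued maps. For these, the derivatives of the scalarizations need not converge, even when the limit is a regular convex map plus a fixed convex set.

*Example 4.1* Let $k=l=2$ and $P=\{y:y_2\ge|y_1|\}$. The cone $P^*$ is generated by the vectors $(s,1)$, $|s|\le1$. Let $i$ be an integer nearest to $ns$, and put
$$z_i=x_2+x_1^2+\frac in\,x_1,\qquad\varphi(x,s)=x_2+x_1^2+sx_1-s^2,$$
$$\varphi_n(x,s)=\varphi(x,s)+\frac{\cos^4(\pi ns)\sin(n^2z_i)}{40n^2}.$$
The function $\varphi_n$ is $C^2$, and $\partial_s^2\varphi_n\le-2+\pi^2/10<0$.

For fixed $s$, we have $\varphi_n=\Theta(z_i)+(s-i/n)x_1-s^2$, with $|\Theta'-1|\le1/40$ and $|\Theta''|\le n^2/40$. If $\xi\ne0$ and $\partial_\xi\varphi_n=0$, then $\xi_1\ne0$ and $|\partial_\xi z_i|\le|\xi_1|/n$. Hence
$$\partial_\xi^2\varphi_n=2\Theta'\xi_1^2+\Theta''(\partial_\xi z_i)^2>0,$$
so $\varphi_n(\cdot,s)$ is quasiconvex. Define the compact convex sets
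$$F_n(x)=\operatorname{conv}\{(\partial_s\varphi_n,\ \varphi_n-s\,\partial_s\varphi_n)(x,s):|s|\le1\}.$$
By concavity, $\min_{y\in F_n(x)}(sy_1+y_2)=\varphi_n(x,s)$. By separation, $F_n$ is $P$-NQF. Uniformly in $x$, the sets $F_n(x)$ converge in $d_H$ to
$$F(x)=(x_1,\ x_2+x_1^2)+\operatorname{conv}\{(-2s,s^2):|s|\le1\},$$
whose scalarizations are $\varphi(\cdot,s)$. However,
$$\partial_{x_2}\varphi_n-\partial_{x_2}\varphi=\tfrac1{40}\cos^4(\pi ns)\cos(n^2z_i)$$
does not tend to zero in measure on any nonempty open set of pairs $(x,s)$.

## 5 Conclusions

At regular points, single-valued naturally quasiconvex maps retain the stability properties of convex functions: automatic continuity, uniform convergence and convergence of derivatives. The Lipschitz modulus must be replaced by $t\exp(C\sqrt{\log(1/t)})$, and this loss is attained. The same modulus bounds the rate of lower convergence at Henig minimal points, for continuous problems on compact sets with regular weak minimizers. Convergence of derivatives can fail in rank one and for set-valued maps. We leave open which additional condition on the values restores it in the set-valued case.
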